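# One Clustering for Every Weight: Sharp Coalition-Size Thresholds in Semi-Centroid Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-centroid clustering, introduced by Cookson, Shah, and Yu (2025), an agent's loss is a weighted sum of its distance to its center and its largest distance to a member of its cluster. For each weight, some clustering approximates the core within a constant factor. However, no finite factor can be guaranteed by one clustering for all weights, or even for the two extreme ones.

We ask how much larger than $n/k$ a deviating coalition must be for this conflict to disappear, and we find the exact answer. In every metric space, one clustering, computable in polynomial time, approximates the core within a constant factor for all weights against coalitions of size $2n/k$. For the two extreme weights alone, size $\frac43\cdot n/k$ suffices. Below either threshold no finite factor is possible, even on the line. When the two losses come from different metrics, the threshold is $\Theta(\sqrt k)\cdot n/k$.

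## 1 Introduction

A clustering of $n$ agents into $k$ clusters determines which center serves each agent and with whom the agent shares it. Proportional fairness asks that no group of $n/k$ agents can do much better by forming a cluster of its own. Chen et al. (2019) study this requirement when agents care about their center, and Caragiannis et al. (2024) when they care about the other members. Cookson et al. (2025) combine the two. In their weighted single metric model, an agent $i$ in a cluster $C$ with center $x$ has loss
$$\lambda\cdot\max_{j\in C}d(i,j)+(1-\lambda)\cdot d(i,x).$$
They give a constant approximation to the core for each $\lambda\in[0,1]$.

Their clustering depends on $\lambda$, which a planner may not know. A city can measure how far its residents live from a community center and from each other. It is much harder to measure how they trade one distance against the other. Unfortunately, Cookson et al. (2025, Theorem 1) show that the dependence is necessary: no finite approximation can be guaranteed for $\lambda=0$ and $\lambda=1$ at once.

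The coalitions in their example have exactly $n/k$ members. Suppose that a coalition needs $\delta\cdot n/k$ members to deviate, where $\delta\ge1$ is the *slack*. *How much slack makes it possible to cluster fairly without knowing the weight?*

### 1.1 Our Results

| Losses served by one clustering | Constant factor in polynomial time | No finite factor |
|---|---|---|
| Single metric, all $\lambda\in[0,1]$ | $\delta\ge2$ (Theorem 1) | $\delta<2$ (Theorem 2) |
| Single metric, $\lambda\in\{0,1\}$ | $\delta\ge4/3$ (Theorem 3) | $\delta<4/3$ (Theorem 4) |
| Two metrics, either family | $\delta\ge 2k/\lfloor\sqrt k\rfloor$ (Theorem 5) | $\delta\le k/(3\lceil\sqrt{3k}\rceil)$ (Theorem 5) |

*Table 1: The slack needed for a simultaneous core approximation.*

For a single metric we determine both thresholds exactly. The upper bounds hold at the thresholds themselves, for every metric and every set of feasible centers. The lower bounds hold on the line with $n/k$ arbitrarily large, so they are not effects of rounding. Since the thresholds differ, fairness for the two pure losses does not imply fairness for their mixtures.

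At slack $2$ we prove more. Every coalition has a member who can improve *neither* of its two losses by more than a constant factor. The guarantee therefore holds even if each agent has its own undisclosed weight.

Our approximation factors, $529$ and $2604$, are large, and we have not optimized them. The results are sharp in the slack.

### 1.2 Related Work

The closest work is that of Cookson et al. (2025). For a known weight, they show that the $3$-core is nonempty and compute a clustering in the $(3+2\sqrt3)$-core. They also give an algorithm that ignores $\lambda$, but its factor $2/\lambda$ is unbounded as $\lambda\to0$. That algorithm serves both pure losses within a constant factor under the weaker criterion of fully justified representation. To our knowledge, simultaneous core guarantees have not been studied for any $\delta>1$.

For the centroid loss alone, Chen et al. (2019) obtain the factor $1+\sqrt2$. Cookson et al. (2026a) prove a lower bound of $2.1508$, and Cookson et al. (2026b) obtain the optimal factor $2$ when every agent is a feasible center. For the non-centroid loss alone, Caragiannis et al. (2024) obtain the factor $2$, and Bredereck et al. (2025) prove a lower bound of $2^{1/5}$. Slack in the coalition size is studied for a single loss by Li et al. (2021) and Caragiannis et al. (2024).

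We borrow three standard tools. Lemma 1 is a version of the smallest-ball argument for plurality points (Filtser and Filtser, 2025). Our hubs are chosen by the greedy filtering used for individually fair clustering (Jung et al., 2020). Lemma 4 uses the farthest-first traversal of Gonzalez (1985). The instance in Theorem 4 consists of copies of the three-point gadget of Cookson et al. (2025), placed on a line.

## 2 Preliminaries

### 2.1 Clustering Model

An instance has a set $\mathcal N$ of $n$ agents, a finite set $\mathcal M$ of feasible centers, an integer $k\ge1$, and a pseudometric $d$ on $\mathcal N\cup\mathcal M$. We call the elements of $\mathcal N\cup\mathcal M$ *points*. A clustering $\mathcal X$ partitions $\mathcal N$ into at most $k$ clusters and gives each a center in $\mathcal M$. As in Cookson et al. (2025), different clusters may receive the same center.

### 2.2 Loss Functions

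An agent $i$ in a cluster $C$ with center $x$ has *centroid loss* $\ell^c_i(x)=d(i,x)$ and *non-centroid loss* $\ell^m_i(C)=\max_{j\in C}d(i,j)$. Its loss at weight $\lambda$ is
$$\ell_i^\lambda(C,x)=\lambda\,\ell^m_i(C)+(1-\lambda)\,\ell^c_i(x).$$
We write $\ell^c_i(\mathcal X)$, $\ell^m_i(\mathcal X)$, and $\ell^\lambda_i(\mathcal X)$ for its losses under $\mathcal X$. By the triangle inequality,
$$\operatorname{diam}(S)\le2\,\ell^m_i(S)\qquad\text{for all } i\in S.\tag{1}$$

### 2.3 Proportional Fairness Guarantees

**Definition 1 (The Core with Slack).** For $\alpha,\delta\ge1$, a clustering $\mathcal X$ is in the *$(\alpha,\delta)$-core at weight $\lambda$* if there are no $S\subseteq\mathcal N$ with $|S|\ge\delta n/k$ and $y\in\mathcal M$ such that $\alpha\cdot\ell^\lambda_i(S,y)<\ell^\lambda_i(\mathcal X)$ for all $i\in S$. If such a pair exists, we say that $S$ *deviates* with $y$.

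## 3 The Ring Algorithm

The two losses conflict because distant agents may need a cluster's center, while admitting them hurts its members. Our algorithm instead groups these agents into concentric clusters, called rings, that share a center. The outermost ring may be almost empty, so the main difficulty is to stay within $k$ clusters. This section develops the geometry common to both upper bounds, and Section 4 does the counting.

### 3.1 Anchors and Medians

Each cluster we build has an *anchor*, which is an agent, possibly outside the cluster. Following the greedy centroid selection of Cookson et al. (2025), the cluster receives the feasible center nearest to its anchor.

An agent $j$ with anchor $a$ is *drawn* to $y\in\mathcal M$ if $d(j,a)>264\,d(j,y)$. If $j$ is not drawn to $y$, then
$$\ell^c_j(\mathcal X)\le d(j,a)+d(a,y)\le2\,d(j,a)+d(j,y)\le529\,d(j,y).\tag{2}$$

For $P\subseteq\mathcal N$, an integer $1\le t\le|P|$, and a point $y$, let $\rho_t(y,P)$ be the $t$-th smallest distance from $y$ to a member of $P$. The *$t$-median* of $P$ is an agent $z\in P$ minimizing $\rho_t(z,P)$. The *$t$-ball* of $P$ consists of the $t$ members of $P$ nearest to $z$, and its *radius* is $\rho_t(z,P)$. Ties are broken arbitrarily.

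**Lemma 1.** *Let $z$ be the $t$-median of $P$, let $\rho=\rho_t(z,P)$, and let $y$ be any point.*

*(a) Every $S\subseteq P$ with $|S|\ge t$ has $\operatorname{diam}(S)\ge\rho$. In particular, $\rho\le2\rho_t(y,P)$.*

*(b) If $t>|P|/2$, then $d(z,y)\le3\rho_t(y,P)$, and fewer than $t$ agents $j\in P$ have $d(j,z)>4\,d(j,y)$.*

*Proof.* For (a), any $i\in S$ satisfies $\rho\le\rho_t(i,P)\le\operatorname{diam}(S)$. The second claim follows by taking the $t$ members of $P$ nearest to $y$.

For (b), these $t$ members meet the $t$-ball, so $d(z,y)\le\rho+\rho_t(y,P)\le3\rho_t(y,P)$. Hence $d(j,z)\le4\,d(j,y)$ whenever $d(j,y)\ge\rho_t(y,P)$. This condition fails for fewer than $t$ members. ∎

The *majority point* of $P$ is its $(\lfloor|P|/2\rfloor+1)$-median. If all members of $P$ are anchored there, Lemma 1 shows that at most half of them are drawn to any one center.

### 3.2 Pockets and Zones

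Fix integers $q$ and $Q$ with $1\le q<Q\le\min\{3q,n\}$. For a point $p$, let $r(p)=\rho_Q(p,\mathcal N)$. Note that $|r(p)-r(p')|\le d(p,p')$. The *neighborhood* of $p$ is
$$\Gamma(p)=\{i\in\mathcal N: d(i,p)<r(p)/21\},$$
and it is *dense* if it has at least $q$ members.

Join two dense neighborhoods if they share an agent. A *pocket* is the union of the neighborhoods in one connected component of this graph. Distinct pockets are disjoint.

**Lemma 2.** *If $i$ and $j$ lie in the same pocket $P$, then $d(i,j)<r(i)/2$. Consequently, $q\le|P|<Q$.*

*Proof.* If $u,v\in\Gamma(p)$, then $r(u)>\frac{20}{21}r(p)$, and so $d(u,v)<\frac2{21}r(p)<r(u)/10$.

Take a shortest sequence $\Gamma_1,\dots,\Gamma_s$ of dense neighborhoods with $i\in\Gamma_1$, $j\in\Gamma_s$, and consecutive terms intersecting. Since $r(u)\le r(i)+d(i,u)$, induction on $t$ gives
$$d(i,v)<(1.1^t-1)\,r(i)\qquad\text{for all }v\in\Gamma_t.$$
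Suppose $s\ge5$. By minimality, $\Gamma_1,\Gamma_3,\Gamma_5$ are pairwise disjoint. As $1.1^5<2$, at least $3q\ge Q$ agents are then at distance less than $r(i)$ from $i$, contradicting the definition of $r(i)$.

Thus $s\le4$, and the first claim follows from $1.1^4<1.5$. The definition of $r(i)$ then gives $|P|<Q$. ∎

Next, scan the agents in nondecreasing order of $r$. Make $h$ a *hub* if its distance to every earlier hub exceeds $4r(h)$. This ensures two properties.

- **(H1)** Distinct hubs $h,h'$ satisfy $d(h,h')>4\max\{r(h),r(h')\}$.
- **(H2)** Every agent $j$ has a hub $h$ with $r(h)\le r(j)$ and $d(j,h)\le4r(j)$.

The *zone* $Z_h$ of a hub $h$ consists of the agents within distance $r(h)$ of $h$, together with every pocket containing such an agent.

**Lemma 3.** *The zones have the following properties.*

*(a) They are pairwise disjoint, and each has at least $Q$ agents. Every pocket lies inside one zone or outside all zones.*

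*(b) For every agent $j$, some zone lies entirely within distance $6r(j)$ of $j$.*

*(c) If an agent $j$ is within distance $s$ of a member of $Z_h$, then $\operatorname{diam}(Z_h)\le8r(j)+2s$.*

*Proof.* An agent $i$ within distance $r(h)$ of $h$ has $r(i)\le2r(h)$. By Lemma 2, all of $Z_h$ is therefore within distance $2r(h)$ of $h$. Now (H1) gives disjointness, the rest of (a) holds by construction, and (H2) gives (b).

For (c), let $h'$ be the hub that (H2) provides for $j$. If $h'=h$, then $r(h)\le r(j)$. Otherwise,
$$4r(h)<d(h,h')\le2r(h)+s+4r(j).$$
In both cases, $\operatorname{diam}(Z_h)\le4r(h)\le8r(j)+2s$. ∎

### 3.3 Rings

Each zone will contain a designated agent, its *port*, which anchors its rings. If distant agents simply went to the nearest port, many nearby ports could all have wide rings. The next lemma prevents this.

**Lemma 4.** *Given a nonempty set of ports, we can route every agent to a port in polynomial time so that:*

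*(a) each agent travels at most twice its distance to the nearest port;*

*(b) of any two distinct ports $a,a'$, at least one receives only agents within distance $2\,d(a,a')$ of itself.*

*Proof.* Order the ports $a_1,\dots,a_s$ by repeatedly choosing one farthest from those already chosen. Let $g_t$ be the distance from $a_t$ to $\{a_1,\dots,a_{t-1}\}$, with $g_1=\infty$ and $g_{s+1}=0$. This sequence is nonincreasing, and every port is within distance $g_{t+1}$ of $\{a_1,\dots,a_t\}$.

Consider an agent $j$ at distance $e$ from its nearest port. Take the largest $t\le s$ with $g_t\ge e$, and route $j$ to the nearest port $a_u$ among $a_1,\dots,a_t$. Then
$$d(j,a_u)\le e+g_{t+1}\le2e\le2g_u.$$
This proves (a). Since $g_u\le d(a_u,a_v)$ for all $v<u$, the later of any two ports satisfies (b). ∎

A *region* is a zone or a pocket outside all zones. A *plan* specifies a port $a_h\in Z_h$ for each zone, and a family of disjoint clusters, called *closed clusters*. Each closed cluster must lie in a single region together with its anchor. Our two upper bounds use different plans.

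> **Algorithm 1: The Ring Algorithm**
>
> 1. Compute the pockets and zones, and choose a plan.
> 2. Put every agent outside the closed clusters in the *queue* of a port. An agent of $Z_h$ joins the queue of $a_h$. An agent outside all zones is routed by Lemma 4.
> 3. Sort each queue by increasing distance from its port. Cut it into consecutive *rings* of $q$ agents, where the last ring may be smaller. Anchor all these rings at the port.
> 4. Return the closed clusters and the rings, each with the feasible center nearest to its anchor.

**Lemma 5.** *For every plan, the output $\mathcal X$ of Algorithm 1 has the following properties.*

*(a) For each $y\in\mathcal M$, the agents drawn to $y$ number fewer than $q$ or all lie in one pocket.*

*(b) Suppose $S\subseteq\mathcal N$ has $\operatorname{diam}(S)\le R$ and $r(j)\le R$ for all $j\in S$. Then fewer than $q$ agents $j\in S$ have $\ell^m_j(\mathcal X)>62R$.*

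*Proof.* By Lemmas 2 and 3(c), a region lies within distance $8r(j)$ of each of its members $j$. By Lemmas 3(b) and 4(a), a routed agent $j$ is within distance $12r(j)$ of its port. Thus every agent $j$ is within distance $12r(j)$ of its anchor.

(a) If $j$ is drawn to $y$, then
$$264\,d(j,y)<12r(j)\le12r(y)+12\,d(j,y),$$
so $j\in\Gamma(y)$. Either $\Gamma(y)$ has fewer than $q$ members, or it is dense and lies in a pocket.

(b) Let $U$ be the set of agents $j\in S$ with $\ell^m_j(\mathcal X)>62R$. A member of $S$ in a closed cluster has non-centroid loss at most $8R$, so all members of $U$ are in rings.

Let $j\in U$ have port $a_h$. Since $d(j,a_h)\le12R$, its ring contains an agent at distance more than $50R$ from $a_h$. Lemma 3(c) gives $\operatorname{diam}(Z_h)\le32R$, so this agent is outside $Z_h$ and was routed by Lemma 4.

The ports of any two members of $U$ are within distance $25R$ of each other, and each receives a routed agent from beyond $50R$. By Lemma 4(b), they are the same port.

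Every ring meeting $U$ thus contains both an agent within $50R$ of this port and an agent beyond $50R$. Because the queue is sorted, there is at most one such ring. Its outermost agent is not in $U$, so $|U|\le q-1$. ∎

## 4 The Core

### 4.1 All Weights

Our main result is the following.

**Theorem 1.** *One can compute in polynomial time a clustering $\mathcal X$ with the following property. For every $S\subseteq\mathcal N$ with $|S|\ge2n/k$ and every $y\in\mathcal M$, some $i\in S$ satisfies both*
$$\ell^c_i(\mathcal X)\le529\,\ell^c_i(y)\qquad\text{and}\qquad\ell^m_i(\mathcal X)\le124\,\ell^m_i(S).$$
*Hence $\mathcal X$ is in the $(529,2)$-core at every weight. It is also in the $(529,1)$-core at weight $0$.*

Set $q=\lceil n/k\rceil$ and $Q=2q-1$. For now, assume $q\ge2$ and $n\ge Q$. Write $z_P$ for the $q$-median of a pocket $P$.

**Algorithm description:** The closed clusters of each zone must hold $q-1$ surplus agents to pay for its last ring. We run Algorithm 1 with the following plan.

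- If a zone $Z_h$ contains at most one pocket, all of $Z_h$ becomes one closed cluster. Its anchor is $z_P$ if there is a pocket $P$, and $h$ otherwise. The port is $h$.
- If a zone contains at least two pockets, choose two of them, $P$ and $P'$, with $|P|=q+e\le|P'|$. Since $e\le q-2$, we can choose $T\subseteq P$ with $|T|=2e+1$. The set $(P\setminus T)\cup P'$ becomes a closed cluster anchored at $z_{P'}$. The agents of $T$ are left for the queue, and the port is the majority point of $T$.
- Every remaining pocket $P$ becomes a closed cluster anchored at $z_P$.

The second rule creates the surplus by merging two pockets, while $T$ keeps enough members of $P$ well served.

**Lemma 6.** *This plan produces at most $k$ clusters, and fewer than $q$ agents are drawn to any one center.*

*Proof.* Every closed cluster has at least $q$ agents. Every zone contains one with at least $2q-1$ agents. Under the first rule this follows from Lemma 3(a), and under the second from
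$$|(P\setminus T)\cup P'|\ge2(q+e)-(2e+1)=2q-1.$$
A queue of $c$ agents forms $\lceil c/q\rceil\le(c+q-1)/q$ rings. So the closed clusters and rings of a zone together hold at least $q$ agents per cluster on average. The total number of clusters is therefore at most $n/q\le k$.

By Lemma 5(a), it remains to count the drawn agents within each pocket. If all members of a pocket $P$ are anchored at $z_P$, Lemma 1(b) applies because $|P|<2q$. The only other case is the pocket $P$ in the second rule. There, at least $e+1$ members of $T$ are not drawn, which leaves at most $q-1$ drawn members of $P$. ∎

*Proof of Theorem 1.* A coalition of size at least $2n/k$ has at least $2q-1=Q$ members.

If $q=1$, give each agent its own cluster and its nearest center, which minimizes both losses. If $n<Q$, no coalition is large enough for the first claim. In that case one cluster anchored at the $q$-median of $\mathcal N$ satisfies the last claim, by Lemma 1(b) and (2).

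Otherwise use the plan above, which takes polynomial time. By Lemma 6 and (2), for each $y$ at most $q-1$ agents violate the centroid inequality. This proves the last claim.

Now let $|S|\ge Q$. Every $j\in S$ has $r(j)\le\operatorname{diam}(S)$. By Lemma 5(b) and (1), at most $q-1$ members of $S$ violate the non-centroid inequality. Since $|S|>2(q-1)$, some member satisfies both. ∎

**Lower bound:** At an intermediate weight, agents who want a better center can join agents who want a tighter cluster. Such coalitions make the slack $2$ necessary.

**Theorem 2.** *For all $\alpha\ge1$ and $1\le\delta<2$, there is an instance on the line in which no clustering is in the $(\alpha,\delta)$-core at every weight.*

*Proof.* Choose an integer $t\ge2$ with $2(1-1/t)^2\ge\delta$. Let $L=2t^2$ and $k=L-2t$. Define locations $p_1,\dots,p_L$ by
$$p_1=1,\qquad p_{i+1}=10\alpha^2p_i^2,$$
so that $p_{i+1}-p_i\ge9\alpha^2p_i^2$. Place $m$ agents at each location, for any $m\ge1$. Let $\mathcal M$ be any finite subset of the line containing the locations. Then $n/k=m/(1-1/t)$, so a coalition of at least $\theta=2m(1-1/t)$ agents is large enough to deviate.

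Suppose that $\mathcal X$ is in the $(\alpha,\delta)$-core at every weight. Call an agent *served* if its centroid loss is less than $2$, and *rightmost* if no member of its cluster lies strictly to its right. Call a location *served* if more than $m/t$ of its agents are served. Each cluster serves agents at no more than one location, and $k<L$. Hence there is a first unserved location $p_j$.

Call a cluster *long* if it has a member to the right of $p_j$, and *short* otherwise. We count the two kinds separately.

*Long clusters:* We claim that every $p_i$ with $i>j$ has a rightmost agent. Suppose not. Let $S$ consist of all agents at $p_i$ and the unserved agents at $p_j$, so that $|S|\ge\theta$. Take $y=p_j$ and $\lambda=1/(2\alpha p_i)$.

- A member at $p_j$ has current loss at least $2(1-\lambda)\ge1$. Its new loss is $\lambda(p_i-p_j)<1/(2\alpha)$.
- A member at $p_i$ has current loss at least $9\lambda\alpha^2p_i^2>\alpha p_i$. Its new loss is $p_i-p_j<p_i$.

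So $S$ deviates, which proves the claim. Rightmost agents at different locations lie in different clusters, so there are at least $L-j$ long clusters.

*Short clusters:* Fewer than $\theta$ agents at $p_1,\dots,p_j$ lie in long clusters. Otherwise they would deviate at weight $1$, reducing their losses from at least $9\alpha^2p_j^2$ to less than $p_j$.

Each of $p_1,\dots,p_{j-1}$ has more than $m/t$ served agents, and $\theta=(2t-2)\,m/t$. So at most $2t-2$ of these locations have all their served agents in long clusters. Each of the others has a served agent in a short cluster, and these clusters are distinct.

In total there are at least $(L-j)+(j-1)-(2t-2)=k+1$ clusters, a contradiction. ∎

### 4.2 Centroid and Non-Centroid Losses

If only the two pure losses matter, less slack suffices.

**Theorem 3.** *One can compute in polynomial time a clustering that is in the $(529,4/3)$-core at weight $0$ and in the $(2604,4/3)$-core at weight $1$.*

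In this subsection, $q=\lceil4n/(3k)\rceil$ and $Q=\lceil9q/4\rceil$. A deviating coalition needs $q$ members, and clusters with $3q/4$ members on average keep us within $k$ clusters.

Call a set $P$ of agents *safe* in an anchored clustering if the following hold.

- **(S1)** For every $y\in\mathcal M$, fewer than $q$ members of $P$ are drawn to $y$.
- **(S2)** Every $S\subseteq P$ with $|S|\ge q$ has a member whose cluster has diameter at most $20\operatorname{diam}(S)$.

The next two lemmas show how to make a pocket safe with few clusters.

**Lemma 7.** *Let $q\le|P|<2q$, and suppose that the $q$-ball $A$ of $P$ is a cluster. Then (S2) holds. Moreover, (S1) holds in each of the following cases:*

*(a) all members of $P$ are anchored at the $q$-median of $P$;*

*(b) $|P|<3q/2$ and $A$ is anchored at its majority point.*

*Proof.* Every $S\subseteq P$ with $|S|\ge q$ meets $A$, and $\operatorname{diam}(A)\le2\operatorname{diam}(S)$ by Lemma 1(a). Case (a) follows from Lemma 1(b). In case (b), at most $q/2+(|P|-q)<q$ members are drawn. ∎

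**Lemma 8.** *Let $2q\le|P|<9q/4$. We can find in polynomial time at most two disjoint clusters inside $P$, anchored in $P$ and holding at least $2q$ agents together, that make $P$ safe however the other agents are placed.*

*Proof.* Let $z$ be the $q$-median of $P$, and let $A$ be the $q$-ball of $P$, with radius $\rho$. Let $B$ be the $q$-ball of $P\setminus A$. The remainder $E=P\setminus(A\cup B)$ has fewer than $q/4$ agents. By Lemma 1(a), every $S\subseteq P$ with $|S|\ge q$ has $\operatorname{diam}(S)\ge\rho$, and
$$\text{if }S\cap A=\emptyset,\text{ then }S\cap B\ne\emptyset\text{ and }\operatorname{diam}(B)\le2\operatorname{diam}(S).\tag{3}$$

Set $t=\lfloor3q/4\rfloor+1$, so that $3q/4<t\le q$. Let $b$ be the $t$-median of $B$ and let $\tau=\rho_t(b,B)$. Finally, let
$$A^+=\{j\in P:d(j,z)\le10\rho\}.$$

*Case 1: $|A^+|\ge2q$.* Choose $W\subseteq A^+$ with $|W|=2q$. Let $w_1$ be the $t$-median of $W$, with $t$-ball $W_1$, and let $w_2$ be the $t$-median of $W\setminus W_1$. Split $W$ into two clusters by anchoring each member at the nearer of $w_1$ and $w_2$. Every $q$ members of $P$ include a member of $W$, and $\operatorname{diam}(W)\le20\rho$, so (S2) holds.

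Fix $y$ and let $\sigma=\rho_t(y,W)$. If the $t$ members of $W$ nearest to $y$ meet $W_1$, then $d(w_1,y)\le3\sigma$ by Lemma 1(a). Otherwise $d(w_2,y)\le3\sigma$ by Lemma 1(b), since $t\le|W\setminus W_1|<2t$. In either case, no $j\in W$ with $d(j,y)\ge\sigma$ is drawn. So at most $t-1\le3q/4$ members of $W$ are drawn. As $|P\setminus W|<q/4$, (S1) holds.

*Case 2: $|A^+|<2q$ and $d(z,b)\ge4\max\{\rho,\tau\}$.* Use the cluster $A$, anchored at its majority point, and the cluster $B$, anchored at $b$. Then (S2) follows from $\operatorname{diam}(A)\le2\rho$ and (3).

Fix $y$. If no member of $A$ is drawn, Lemma 1(b) bounds the number of drawn members of $P$ by $(t-1)+|E|<q$.

Suppose instead that some $i\in A$ is drawn. Then $264\,d(i,y)<2\rho$, so $d(z,y)\le2\rho$. Each agent $j$ in the $t$-ball of $B$ now satisfies
$$d(j,y)\ge d(z,b)-\tau-2\rho\ge\tau\ge d(j,b),$$
and is not drawn. Hence at most $q/2+(q-t)+|E|<q$ members of $P$ are drawn.

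*Case 3: $|A^+|<2q$ and $d(z,b)<4\max\{\rho,\tau\}$.* The first cluster is $A^+$, anchored at its majority point $a$. The set $A$ is a strict majority of $A^+$, so Lemma 1(b), applied with $z$ in the role of $y$, gives $d(a,z)\le3\rho$. The second cluster is anchored at $z$ and equals
$$C=\begin{cases}B\setminus A^+&\text{if }|A^+|\le3q/2,\\ P\setminus A^+&\text{otherwise.}\end{cases}$$
The two clusters cover $A\cup B$.

For (S2), a set $S$ that meets $A^+$ is handled by $\operatorname{diam}(A^+)\le20\rho$. If $S$ avoids $A^+$, then $|A^+|\le|P|-q<3q/2$. Thus $C=B\setminus A^+$, and (3) applies.

For (S1), first suppose $d(z,y)\le5\rho$. Each $j\in C$ has $d(j,y)\ge d(j,z)/2$ and is not drawn. At most half of $A^+$ is drawn. The number of drawn members of $P$ is therefore at most $3q/4+|E|$ if $|A^+|\le3q/2$, and at most $|A^+|/2$ otherwise. Both bounds are less than $q$.

Now suppose $d(z,y)>5\rho$. No $j\in A$ is drawn, because $d(j,y)>4\rho\ge d(j,a)$. Let $\sigma=\rho_t(y,B)$. Lemma 1 gives $\tau\le2\sigma$ and $d(b,y)\le3\sigma$, so
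$$5\rho<d(z,y)\le d(z,b)+d(b,y)\le4\rho+11\sigma.$$
Hence $\rho<11\sigma$, and both anchors are within distance $7\rho+11\sigma\le88\sigma$ of $y$. It follows that no $j\in B$ with $d(j,y)\ge\sigma$ is drawn. So at most $(t-1)+|E|<q$ members of $P$ are drawn. ∎

**Algorithm description:** Call a pocket *small* if $|P|<3q/2$, *medium* if $3q/2\le|P|<2q$, and *large* otherwise. By Lemma 2, a large pocket has fewer than $9q/4$ agents. Write $z_P$ and $A_P$ for the $q$-median and $q$-ball of $P$.

By default, the port of each zone is its hub, and the closed clusters are as follows.

- A small pocket has the closed cluster $A_P$, anchored at its majority point.
- A medium pocket has the closed clusters $A_P$ and $P\setminus A_P$, both anchored at $z_P$.
- A large pocket has the closed clusters of Lemma 8.

We make two exceptions.

- If a zone contains exactly one medium pocket $P$, the agents of $P\setminus A_P$ are left for the queue, and the port is $z_P$.
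- If a zone contains at least two medium pockets, choose two of them with $|P|\le|P'|$. Choose $T\subseteq P\setminus A_P$ of size $|P|+|P'|-3q+1$, a number between $1$ and $|P|-q$. The agents of $T$ are left for the queue, and the port is the majority point of $T$. The cluster $A_P$ is anchored at its own majority point. The rest of $P$ joins the closed cluster $P'\setminus A_{P'}$.

**Lemma 9.** *If $n\ge Q$, this plan makes every pocket safe and produces at most $k$ clusters.*

*Proof.* Lemmas 7 and 8 give safety, except for (S1) for the pocket $P$ in the second exception. There, at least half of $A_P$ and half of $T$ are not drawn to a given center. The number of drawn members of $P$ is thus at most
$$|P|-\frac{q+|T|}2=q+\frac{|P|-|P'|-1}2<q.$$

For the count, we split the clusters into groups that each average at least $3q/4$ agents per cluster. This gives at most $4n/(3q)\le k$ clusters. The default closed clusters of any pocket form such a group, which settles the pockets outside all zones.

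*Zones with at most one medium pocket:* The closed clusters of the zone average at least $q$ agents. Suppose that they and the zone's rings hold $xq$ agents altogether. Then they number at most $\lceil x\rceil$. They include every agent of the zone, so $x\ge9/4$. This implies $\lceil x\rceil\le4x/3$: for $x\le3$ the left side is $3$, and for $x>3$ we have $x+1\le4x/3$.

*Zones with at least two medium pockets:* Each pocket other than $P$ and $P'$ forms its own group. The three closed clusters from $P\cup P'$ hold $3q-1$ agents. Since $T\ne\emptyset$, the zone has $s\ge1$ rings, which hold at least $(s-1)q+1$ agents. These $s+3$ clusters hold at least $(s+2)q\ge\frac34(s+3)q$ agents. ∎

*Proof of Theorem 3.* First suppose $n<Q$. If $n<q$, no coalition can deviate. If $q\le n<2q$, then $k\ge4n/(3q)>1$. We use the $q$-ball of $\mathcal N$ and its complement, anchored as in Lemma 7(a). If $2q\le n<9q/4$, then $k\ge3$. We use Lemma 8 and put the remaining agents in a third cluster. In the last two cases $\mathcal N$ is safe, and the theorem follows from (1) and (2).

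If $n\ge Q$, run Algorithm 1 with the plan above. By Lemmas 5(a) and 9, fewer than $q$ agents are drawn to any center. With (2), this proves the claim at weight $0$.

For weight $1$, let $|S|\ge q$ and $D=\operatorname{diam}(S)$. If $r(j)>21D$ for some $j\in S$, then $S\subseteq\Gamma(j)$ lies in a pocket, and (S2) gives a member with non-centroid loss at most $20D$. Otherwise, Lemma 5(b) with $R=21D$ gives a member with non-centroid loss at most $1302D$. In either case, (1) shows that this member improves by a factor of at most $2604$. ∎

**Lower bound:** The example of Cookson et al. (2025) has two copies of a three-point gadget. Taking many copies shows that Theorem 3 has the optimal slack.

**Theorem 4.** *For all $\alpha\ge1$ and $1\le\delta<4/3$, there is an instance on the line in which no clustering is in the $(\alpha,\delta)$-core at both weights $0$ and $1$.*

*Proof.* Choose $g$ with $(4g-2)/(3g)\ge\delta$, and let $k=2g-1$. For $s=1,\dots,g$, copy $s$ has $m$ agents at each of
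$$u_s=100\alpha^2s,\qquad v_s=u_s+2,\qquad w_s=u_s+5\alpha.$$
Let $\mathcal M$ be any finite subset of the line containing these locations. A coalition of $2m$ agents is large enough to deviate.

Suppose that some clustering is in both cores. Say that a cluster *belongs* to copy $s$ if it has a member there, and either all its members are there or its center is at distance less than $50\alpha^2$ from $u_s$. No cluster belongs to two copies. Since $k<2g$, at most one cluster belongs to some copy $s$.

The agents at $u_s$ and $v_s$ do not deviate at weight $1$, so one of them has non-centroid loss at most $2\alpha$. Its cluster $C$ therefore has members only at $u_s$ and $v_s$, and it is the unique cluster belonging to copy $s$. Every agent of the copy outside $C$ has centroid loss at least $45\alpha^2$. This includes all agents at $w_s$.

Choose $y\in\{u_s,v_s\}$ different from the center of $C$. The agents at $y$ and $w_s$ deviate with $y$ at weight $0$. The former go from positive loss to zero, and the latter from at least $45\alpha^2$ to at most $5\alpha$. This is a contradiction. ∎

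### 4.3 Dual Metric Loss

Now let $\ell^c$ and $\ell^m$ be defined by two unrelated pseudometrics, $d^c$ on $\mathcal N\cup\mathcal M$ and $d^m$ on $\mathcal N$. A short argument shows that constant slack no longer suffices.

**Theorem 5.** *For two metrics, the following hold.*

*(a) One can compute in polynomial time a clustering that is in the $(1+\sqrt2,\ 2k/\lfloor\sqrt k\rfloor)$-core at every weight.*

*(b) If $1\le\delta\le k/(3\lceil\sqrt{3k}\rceil)$, there is an instance in which no clustering is in the $(\alpha,\delta)$-core at both weights $0$ and $1$, for any $\alpha\ge1$.*

*Proof.* (a) Let $s=\lfloor\sqrt k\rfloor$. Chen et al. (2019) compute a clustering with at most $s$ clusters in which no $n/s$ agents can all reduce their centroid loss by a factor greater than $1+\sqrt2$ with a common center. Caragiannis et al. (2024) compute a partition into at most $s$ clusters in which no $n/s$ agents can all reduce their non-centroid loss by a factor greater than $2$ by forming a cluster. Both algorithms run in polynomial time.

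Take the common refinement of the two partitions, keeping the centers of the first. It has at most $s^2\le k$ clusters, and neither loss increases.

Let $|S|\ge2n/s$ and $y\in\mathcal M$. Fewer than $n/s$ members of $S$ improve their centroid loss by more than $1+\sqrt2$. Fewer than $n/s$ improve their non-centroid loss by more than $2$, since they would do at least as well without the rest of $S$. So some member does neither.

(b) Let $s=\lceil\sqrt{3k}\rceil$. Arrange $n=s^2$ agents in a square grid, with one feasible center for each column. Let $d^m$ be $0$ within a row and $1$ otherwise. Let $d^c$ be $0$ within a column, including its center, and $1$ otherwise. A coalition of $s/3$ agents is large enough to deviate.

In a clustering that lies in both cores, each row has fewer than $s/3$ agents with positive non-centroid loss. Likewise, each column has fewer than $s/3$ agents with positive centroid loss. Hence more than $s^2/3\ge k$ agents have both losses equal to zero. Two of them share a cluster, and so they share both a row and a column, which is impossible. ∎

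## 5 Discussion

For a single metric, not knowing the weight costs exactly a factor of $2$ in coalition size. The best approximation factors at the thresholds remain open, as does the rate at which they improve with further slack.

It is also open how the threshold depends on a short list of candidate weights. It equals $4/3$ for the list $\{0,1\}$, while the proof of Theorem 2 approaches $2$ using longer and longer lists.

Finally, our rings often share a center, as when one facility runs separate sessions for near and distant users. We do not know the thresholds when all centers must be distinct.
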